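\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cC}{\mathcal C}

\title{Exact counterfactual simulation of smooth, regular\\ burnout systems in few parallel rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the replay of $N$ logged events in a system with $K$ burnout variables, such as campaigns that stop when their budgets run out. Heymann's parallel simulation takes up to $K$ rounds, and its error bound is of order at least $(1+\gamma)^K/\sqrt N$, where $\gamma$ measures the influence of one campaign on another.

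Under his smoothness condition, and a regularity condition that most budget vectors satisfy, we compute the replay exactly in $O(1+K\log(1+\gamma)/\log N)$ rounds with high probability, for any order of the events. This is constant whenever the earlier bound is informative. Each round also replays a sample sequentially. Its size is an arbitrarily small fixed power of $N$ times a polynomial in $K$ and in the regularity and slack parameters. The number of rounds is optimal for black-box rules when $\gamma\le1$, $K\le N^{1/8}$ and samples have size $\sqrt N$. For arbitrary budgets, we give an approximate algorithm for smooth rules, and an exact constant-round algorithm for substitutable rules in random order.
\end{abstract}

\section{Introduction}
This paper asks how many parallel passes over a log are needed to simulate a system whose variables switch off, one after another and for good. Budgeted advertising serves as the running example.

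To evaluate a new auction rule, a platform can replay $N$ past auctions among its $K$ campaigns. Each auction depends on which campaigns still have money, and hence on all the auctions before it. Given the $K$ capping-out times, the replay would be a single distributed sum. The difficulty is to find these times without one pass per campaign.

\paragraph{The existing guarantee}
Heymann~\cite[Theorem 5.2]{H} assumes a random order, payments below $C/N$, and a smoothness condition with influence $\gamma$ and slack $\epsilon$ that holds with probability $1-\delta$. His algorithm makes up to $K$ iterations. The theorem states that, for $t$ small enough, the estimated final spend of a campaign $c$ satisfies
\begin{equation}\label{eq:old}
|s_N^c-\hat s_N^c|\le(1+\gamma)^K\Big(\frac CN+t+\gamma\epsilon+\epsilon\Big)
\quad\text{with probability at least }1-\delta-2Ke^{-2Nt^2/C^2}.
\end{equation}
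Removing the error is easy if one keeps $K$ rounds (Section~\ref{sec:seq}). We remove the error and reduce the number of rounds together, using new algorithms.

\paragraph{Contributions}
Our main result, Theorem~\ref{th:main}, is an exact simulation of smooth, regular instances in $O(1+K\log(1+\gamma)/\log N)$ rounds, with high probability and in any order. The factor $(1+\gamma)^K$ thus leaves the error, and only its logarithm enters the cost. Regularity means that no campaign lingers just below its budget, and it holds for most budgets (Proposition~\ref{pr:reg}). Each round includes the sequential replay of a sample. The sample is sublinear in $N$ when $K$ and the regularity constant are small powers of $N$ and $\epsilon/C$ is sufficiently small.

Three further results complete this theorem.
\begin{itemize}
\item For substitutable rules in random order, including first-price auctions, constantly many rounds suffice with neither smoothness nor regularity. The sample size then depends on the smallest budget (Theorem~\ref{th:sub}).
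\item For smooth instances with arbitrary budgets and order, a deterministic algorithm with no sample has error $O((1+\gamma)^K(C/N+K^2\epsilon))$ after $O((1+\gamma K)\log N)$ rounds (Theorem~\ref{th:trim}).
\item For black-box rules with $\gamma\le1$, $K\le N^{1/8}$ and samples of size $\sqrt N$, even a small constant accuracy needs $\Omega(\gamma K/\log N)$ rounds on smooth, regular instances in random order (Theorem~\ref{th:low}).
\end{itemize}

\section{Related work}
\paragraph{Budgets and capping-out times}
The model and the induction over capping-out times behind Lemma~\ref{le:stab} come from~\cite{H}. That paper also proposes \textsc{sort2aggregate}, which estimates the times on a sample before aggregating, and leaves its convergence open. Vijaykumar~\cite{V} proves concentration of the analogous cutoffs in random serial dictatorship.

\paragraph{Parallel simulation in time}
Simulation by prefix sums and relaxation goes back to~\cite{GLM}, and the alternation of a coarse sequential solver with a fine parallel one to~\cite{LMT}. The closest guarantee we know is due to Farias et al.~\cite[Theorem 3.2]{F}. For a class of fulfillment policies, their Picard iteration is exact within one more iteration than the number of exhausted resources. Like that of~\cite{H}, this count is linear in $K$ in the worst case. For differentiable dynamics, Lyapunov exponents govern the conditioning of parallel Newton methods~\cite{G}. The quantity $K\log(1+\gamma)$ plays a similar part here.

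\paragraph{Sampling and adaptivity}
Narrowing a window by sampling inside it and counting exactly outside it is the idea of the selection algorithms of~\cite{FR,MP}. We have $K$ windows, and an error in one moves the others. Our lower bound hides one layer of the instance per round, as in~\cite{N,BS}. The new step is to pass a secret between layers through weak interactions only.

\section{Model of systems with burnout variables}
An instance consists of events $e_1,\dots,e_N$ with $N\ge4$, a set $\cC$ of $K$ campaigns, budgets $b^c>0$, and a rule $f$. When the active set is $A\subseteq\cC$, campaign $c$ spends $f^c(e,A)\ge0$ on event $e$, and $f^c(e,A)=0$ if $c\notin A$. The spend follows
\[
s_0=0,\qquad s_n=s_{n-1}+f\big(e_n,\{c:s_{n-1}^c<b^c\}\big).
\]
The \emph{capping-out time} $T^c$ is the first $n$ with $s_n^c\ge b^c$, or $N$ if there is none. Intervals of events are integer intervals. \emph{Random order} means that the sequence is a uniform permutation of a fixed set of events. The first assumption is in force throughout.

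\begin{assumption}[small contributions]
We have $f^c(e,A)\le\Delta:=C/N$ for all $e,A,c$.
\end{assumption}

\begin{assumption}[$(\gamma,\epsilon)$-smoothness]
Here $\gamma>0$ and $\epsilon\ge0$. For every interval $I$, every $A$ and all distinct $c,c'\in A$,
\[
\Big|\sum_{n\in I}\big[f^{c'}(e_n,A\setminus\{c\})-f^{c'}(e_n,A)\big]\Big|\le\gamma\sum_{n\in I}f^c(e_n,A)+\epsilon .
\]
\end{assumption}
In~\cite{H} this inequality is printed without the absolute value, but the proof of~\eqref{eq:old} uses the two-sided form. If it holds only with probability $1-\delta$, subtract $\delta$ from our success probabilities.

\begin{assumption}[$\kappa$-regularity]
Here $\kappa\ge1$. For every $c$ and every $0\le n<T^c$,
\[
T^c-n\le\kappa\big(1+(b^c-s_n^c)/\Delta\big).
\]
\end{assumption}
This assumption is not in~\cite{H}. It concerns the true trajectory only, and the next proposition gives two ways to obtain it. Throughout, $\alpha\in(0,1)$, $L=\ln(2KN/\alpha)$ and $F^c(A)=\frac1N\sum_nf^c(e_n,A)$.

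\begin{proposition}\label{pr:reg}
In each of the following cases, the instance is $\kappa$-regular with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] The rule and the order are fixed, the budgets are independent with densities at most $1/\beta$, and $\kappa=\max\{1,KC/(\alpha\beta)\}$.
\item[(b)] The budgets are fixed, the order is random, $F^c(A)\ge\mu\Delta>0$ whenever $c\in A$, and $\kappa=5K(K+L)/\mu^2$.
\end{enumerate}
\end{proposition}
By (a), in any cube of side $\beta$, all but a fraction $\alpha$ of the budget vectors are regular with a constant that does not depend on $N$.

\section{Sequential simulation}\label{sec:seq}
The target is the \emph{sequential simulation} $(T,s_N)$. A \emph{schedule} is a vector $\tau\in\{0,\dots,N\}^{\cC}$. It defines
\[
A_n(\tau)=\{c:\tau^c\ge n\},\qquad S_I(\tau)=\sum_{n\in I}f(e_n,A_n(\tau)),\qquad S_n(\tau)=S_{[1,n]}(\tau),
\]
so that $s_n=S_n(T)$.

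In a \emph{round}, a central machine, the driver, broadcasts a schedule. The cluster evaluates $f$ at most once per event and returns interval sums or first crossing times of prefix sums. It may also send up to $Q$ events to the driver, which processes them sequentially. We call $Q$ the \emph{load}.

The natural baseline freezes the active set, finds the first budget crossing, and restarts there. It is exact and takes at most $K$ rounds, by the same count as in~\cite{F}.

Our algorithms instead work in \emph{phases}, each of which retires at least $k$ campaigns or reaches the end of the log. A phase sees the residual instance: the $H$ remaining events, renumbered from $1$, and the remaining campaigns with their remaining budgets. If fewer than $k$ campaigns remain, $k$ is lowered to their number. The values of $N,K,\Delta,L$ do not change. Within a phase, $b,s,T$ refer to the residual instance, $n^*$ is the $k$th smallest entry of $T$, and $\bar T^c=\min(T^c,n^*)$.

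\section{Parallel simulation}
The algorithm \textsc{zoom} has integer parameters $k\ge1$ and $\lambda\ge q\ge2$. It keeps a window $(\ell^c,\ell^c+w]$ meant to contain $\bar T^c$, and divides $w$ by $q$ in every round.

Let $W$ be the union of the windows within $[1,H]$. The maximal intervals of $[1,H]\setminus W$ are the \emph{gaps}. On a gap the active set is known, so the cluster can compute the spend exactly. We cut $W$ after each $\ell^c$, and then into as few intervals of length at most $h=\lceil w/\lambda\rceil$ as possible, called \emph{cells}. The schedule $\ell$ always takes at most $k$ distinct values, so there are at most $k\lambda$ cells.

The driver replays the gap totals together with one random event per cell. It removes each campaign slightly early, with a margin $M$ that grows to cover the effect of earlier removals. The removal times become the new left endpoints. Once the windows are short, they are replayed in full.

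\begin{algorithm}[ht]
\caption{One phase of \textsc{zoom}}
\begin{algorithmic}[1]
\STATE $\ell\gets0$, $w\gets H$
\WHILE{$w>\lambda$}
\STATE \textbf{Round:} compute $S_I(\ell)$ for each gap $I$; draw an independent uniform event $e_I$ in each cell $I$
\STATE $A\gets$ all remaining campaigns, $x\gets0$, $M\gets M_0:=2h\Delta\sqrt{k\lambda L}$
\FOR{each gap or cell $I=(n,n']$, from left to right}
\IF{$I$ is a gap}
\STATE $x\gets x+S_I(\ell)$
\ELSE
\WHILE{some $c\in A$ has $\ell^c\le n$ and ($x^c\ge b^c-M$ or $n'=H$)}
\STATE $\sigma^c\gets n$, $A\gets A\setminus\{c\}$, $M\gets(1+3\gamma)M+k\epsilon$
\STATE if this is the $k$th removal, set $\sigma^{c'}\gets n$ for all $c'\in A$ and leave the \textbf{for} loop
\ENDWHILE
\STATE $A_I\gets A$, $x\gets x+|I|\,f(e_I,A_I)$
\ENDIF
\ENDFOR
\STATE fail if there were fewer than $k$ removals; otherwise $\ell\gets\sigma$, $w\gets\lceil w/q\rceil$
\ENDWHILE
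\STATE \textbf{Round:} compute $S_I(\ell)$ for each gap $I$; send all events of $W$ to the driver
\STATE Run the true dynamics until $k$ campaigns have capped out or the log ends. Cross each gap $I$ by adding $S_I(\ell)$. Fail if the active set differs from that of $\ell$ on $I$, or if the addition exhausts an active campaign.
\end{algorithmic}
\end{algorithm}

We first bound the sampling error. All proofs are in the appendix.

\begin{lemma}\label{le:noise}
For every instance, with probability at least $1-\alpha$, in every sampled replay and for every $c$, all partial sums over the processed cells of
\[
|I|\,f^c(e_I,A_I)-\sum_{m\in I}f^c(e_m,A_I)
\]
are at most $M_0/2$ in absolute value.
\end{lemma}

\paragraph{Main theoretical result}
Fix an integer $r\ge2$ and set
\[
q=\lceil N^{1/r}\rceil,\quad k=\min\Big\{K,\,1+\Big\lfloor\frac{\ln q}{\ln(1+3\gamma)}\Big\rfloor\Big\},\quad
\lambda=\Big\lceil256\kappa^2q^4kL+\frac{4\kappa q^2k^2\epsilon}{\Delta}\Big\rceil .
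\]

\begin{theorem}\label{th:main}
On every instance, \textsc{zoom} either returns $(T,s_N)$ exactly or reports failure. It uses at most
\[
r+3r^2\,\frac{K\ln(1+\gamma)}{\ln N}
\]
rounds, with load $k\lambda=O(\kappa^2k^2LN^{4/r}+\kappa k^3N^{2/r}\epsilon/\Delta)$. If the instance is $(\gamma,\epsilon)$-smooth and $\kappa$-regular, it fails with probability at most $\alpha$, whatever the order of the events.
\end{theorem}
After a failure one can run the baseline, so the final answer is always exact.

\paragraph{Proof sketch}
The margin always exceeds the error of the replay, so no campaign is removed late. A campaign removed with margin $M$ has at most $2M$ left to spend. By smoothness, the next margin covers the effect of this removal. By regularity, the true capping-out time is at most $2\kappa M/\Delta$ events away, which is at most $w/q$.

\begin{corollary}\label{co:const}
Suppose that, for some $t>0$, \eqref{eq:old} gives an error bound below the trivial value $C$ with a positive probability bound. Then the number of rounds in Theorem~\ref{th:main} is at most $r+3r^2$.
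\end{corollary}

\paragraph{Insights from Theorem~\ref{th:main}}
The margin grows because an early removal can slow other campaigns down. This cannot happen if the rule is \emph{substitutable}, meaning that $f^c(e,A)\ge f^c(e,A')$ whenever $c\in A\subseteq A'$. First-price auctions with fixed bids and tie-breaking are substitutable. They are also $(1,0)$-smooth, and with $\gamma=1$ the factor in~\eqref{eq:old} is $2^K$.

\begin{theorem}\label{th:sub}
Let the rule be substitutable and the order random, and let $\chi=\max\{1,C/\min_cb^c\}$. Run \textsc{zoom} with the margin held at $M_0$, and with $q=\lceil N^{1/r}\rceil$, $k=K$ and $\lambda=\lceil1024q^2\chi^2K^2(K+L)\rceil$. With probability at least $1-2\alpha$, it returns $(T,s_N)$ exactly in at most $r$ rounds, with load $O(\chi^2K^3(K+L)N^{2/r})$.
\end{theorem}

\paragraph{Computing time}
While the windows are correct, every gap with a nonempty active set precedes $n^*$. The cluster then evaluates $f$ at most $rN$ times over all phases together. With $P$ cores and $R$ rounds, the evaluations take time $O(rN/P+RQ)$.

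\section{\textsc{trim}}
Without regularity, a small error in spend can be a large error in time. Our second algorithm therefore controls spends only. It starts from a schedule that is too long and shortens it, with a tolerance that decreases geometrically. Set
\[
k=\min\{K,1+\lfloor1/(9\gamma)\rfloor\},\quad \omega=\Delta+k^2\epsilon,\quad E_j=2^{-j}C+4\omega,\quad j^*=\lceil\log_2N\rceil .
\]

\begin{algorithm}[ht]
\caption{One phase of \textsc{trim}}
\begin{algorithmic}[1]
\STATE $u^c\gets H$ for all remaining $c$
\FOR{$j=0$ to $j^*-1$}
\STATE \textbf{Round:} for all $c$ simultaneously, $u^c\gets\min\big(\{u^c\}\cup\{n:S_n^c(u)\ge b^c+E_j\}\big)$
\ENDFOR
\STATE \textbf{Round:} find the first $n\ge0$ at which $S_n^c(u)\ge b^c-E_{j^*}$ for at least $k$ campaigns ($n=H$ if there is none)
\STATE Commit $u$ on $[1,n]$, charge $S_n(u)$, and retire every $c$ with $S_n^c(u)\ge b^c-E_{j^*}$
\end{algorithmic}
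\end{algorithm}

\begin{theorem}\label{th:trim}
On every $(\gamma,\epsilon)$-smooth instance, \textsc{trim} uses at most $(1+9\gamma K)(1+\lceil\log_2N\rceil)$ rounds with load zero. The total $\hat s_N$ that it charges satisfies
\[
\max_c|s_N^c-\hat s_N^c|\le26(1+\gamma)^K\Big(\frac CN+K^2\epsilon\Big).
\]
\end{theorem}
In the regime $\gamma=O(1/K)$ of~\cite[Corollary 5.3]{H}, this takes $O(\log N)$ rounds however large $K$ is. The random order and the term $t$ of~\eqref{eq:old} have disappeared. The dependence on $\epsilon$ is worse than in~\eqref{eq:old}. Part (b) below shows that a factor $K$ cannot be avoided with few rounds.

\section{Lower bounds}
Fix $\eta\in(0,1)$. We now allow any randomized algorithm that knows the parameters, the budgets and the sequence, and learns $f$ through queries $(e,A)$. A round consists of $N^2$ simultaneous queries followed by $N^{1-\eta}$ adaptive ones. This includes the rounds of Section~\ref{sec:seq} with $N^{1-\eta}$ evaluations by the driver.

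\begin{theorem}\label{th:low}
There is $c_\eta>0$ such that the following holds for all large $N$, all $K\le N^{\eta/4}$, and every algorithm with $R\ge1$ rounds. The order may be fixed or random.
\begin{enumerate}
\item[(a)] If $\gamma\le1$ and $R\le c_\eta\gamma K/\ln N$, there is an instance, $(\gamma,0)$-smooth and $5$-regular in every order, on which $\|s_N-\hat s_N\|_\infty\ge C/160$ with probability at least $1/3$.
\item[(b)] If $0<\epsilon\le C/K$ and $R\le c_\eta K/\ln N$, there is an instance, $(\gamma,\epsilon)$-smooth for every $\gamma$ and every order, on which $\|s_N-\hat s_N\|_\infty\ge K\epsilon/8$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}
Consider $(\gamma,0)$-smooth, $5$-regular instances with $\gamma\le1$, $K\le N^{1/8}$ and load $\sqrt N$. Take $\eta=1/2$ here and $r=20$ in Theorem~\ref{th:main}. The number of rounds needed to succeed with probability $3/4$ is then
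\[
\Theta\big(1+\gamma K/\ln N\big),
\]
both for exact simulation and for error below $C/160$. Part (b) shows that smoothness alone does not allow exact simulation in that many rounds.

\section{Discussion}
On smooth, regular instances in the range just described, the error amplification $(1+\gamma)^K$ determines the cost of parallel simulation. Every factor $N$ of amplification costs a constant number of rounds, and exactness costs no more than a coarse estimate.

Several limits remain. The load of \textsc{zoom} is polynomial in $K$ with large constants, and we report no experiments. The lower bounds concern black-box rules and say nothing about a particular auction format. For arbitrary budgets, we have not determined the optimal number of rounds, nor whether $K\epsilon$ or $K^2\epsilon$ is the right error term.

\appendix
\section{Proofs}

\subsection{Concentration and regularity}
We use two forms of Hoeffding's inequality~\cite{Ho}. Let a martingale start at $0$ and have $j$ increments, each lying, given the past, in an interval of length $d$. Then its maximal absolute value exceeds $z$ with probability at most $2e^{-2z^2/(jd^2)}$. The same bound holds for the centered sum of $j$ draws without replacement from a population in $[0,d]$.

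Put $\Lambda=K+L$. In random order, a union bound over at most $N^2K2^K$ triples shows that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:conc}
\Big|\sum_{n\in I}f^c(e_n,A)-|I|F^c(A)\Big|\le\Delta\sqrt{|I|\Lambda}\quad\text{for all intervals $I$ and all $c,A$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:noise}]
The set $A_I$ is determined by the samples of earlier cells and earlier rounds. The partial sums therefore form a martingale with at most $k\lambda$ increments of range $h\Delta$. They exceed $M_0/2$ in absolute value with probability at most $2e^{-2L}$. There are at most $KN$ sampled replays and $K$ campaigns, and $2K^2Ne^{-2L}\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:reg}]
(a) The argument is a discrete form of Riesz's rising sun lemma. Fix $c$ and the other budgets. For $n<N$, let $U_n$ be the spend of $c$ after $n$ events when its budget is infinite, and put $U_N=\infty$. If $U_m<b^c\le U_{m+1}$, then $T^c=m+1$ and $s_n^c=U_n$ for $n\le m$. Since $\kappa\ge1$, a violation of regularity by $c$ then implies $b^c<U_m+Y_m$, where
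\[
Y_m=\max_{0\le n\le m}\big(U_n-U_m+(m-n)\Delta/\kappa\big).
\]
We have $Y_0=0$ and, setting $Y_N=0$, also $Y_{m+1}=(Y_m+\Delta/\kappa-(U_{m+1}-U_m))_+$. The violating budgets thus have measure at most
\[
\sum_{m<N}\min(U_{m+1}-U_m,Y_m)\le\sum_{m<N}(Y_m+\Delta/\kappa-Y_{m+1})=C/\kappa .
\]
A union bound over $c$ gives probability at most $KC/(\kappa\beta)\le\alpha$.

(b) Assume~\eqref{eq:conc}, take $n<T^c$, and put $v=T^c-1-n$. The interval $(n,T^c-1]$ splits into at most $K$ intervals with constant active set. By Cauchy--Schwarz,
\[
b^c-s_n^c>s^c_{T^c-1}-s_n^c\ge\Delta\big(\mu v-\sqrt{Kv\Lambda}\big).
\]
So either $v\le4K\Lambda/\mu^2$ or $v\le2(b^c-s_n^c)/(\mu\Delta)$. As $\mu\le1$, both cases give the claim.
\end{proof}

\subsection{Perturbing a schedule}
This subsection assumes smoothness. Let $\pi'$ be obtained from a schedule $\pi$ by lowering $\pi^c$ to $d$. Suppose that $A_n(\pi)$ takes at most $p$ values on $(d,\pi^c]$. Then for every interval $I$ and every $c'\ne c$,
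\begin{equation}\label{eq:cut}
|S_I^{c'}(\pi')-S_I^{c'}(\pi)|\le\gamma\,S^c_{(d,\pi^c]}(\pi)+p\epsilon .
\end{equation}
To see this, split $I\cap(d,\pi^c]$ into at most $p$ intervals with constant active set, and apply smoothness to those on which $c'$ is active.

\begin{lemma}\label{le:cuts}
Let the entries of $\pi$ take at most $k$ distinct values. Let $c_1,\dots,c_j$ be distinct campaigns, and let $d_1\le\dots\le d_j$ satisfy $d_i\le\pi^{c_i}$ and $S^{c_i}_{(d_i,\pi^{c_i}]}(\pi)\le v_i$. Let $\pi_i$ be $\pi$ with the entries of $c_1,\dots,c_i$ lowered to $d_1,\dots,d_i$. Define $D_0=0$ and $D_i=(1+\gamma)D_{i-1}+\gamma v_i+k\epsilon$. Then
\[
|S_I^c(\pi_i)-S_I^c(\pi)|\le D_i\quad\text{for every $c$ and every interval }I\subseteq[1,\pi_i^c].
\]
\end{lemma}
\begin{proof}
We use induction on $i$. For $c=c_i$, step $i$ changes nothing on $I$. On $(d_i,\pi^{c_i}]$, the set $A_n(\pi_{i-1})=A_n(\pi)\setminus\{c_1,\dots,c_{i-1}\}$ takes at most $k$ values. By induction, $c_i$ spends at most $v_i+D_{i-1}$ there under $\pi_{i-1}$. For $c\ne c_i$, inequality~\eqref{eq:cut} therefore adds at most $\gamma(v_i+D_{i-1})+k\epsilon$ to the error.
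\end{proof}

\begin{lemma}\label{le:stab}
Let $\nu\ge0$. Suppose that $\tau^c>\tilde\tau^c$ implies $S_N^c(\tau)\le S_N^c(\tilde\tau)+\nu$, and likewise with the two schedules exchanged. Then $\|S_N(\tau)-S_N(\tilde\tau)\|_\infty\le(1+\gamma)^K(\nu+K^2\epsilon)$.
\end{lemma}
\begin{proof}
Order the campaigns $c_1,\dots,c_K$ by increasing $d_i=\min(\tau^{c_i},\tilde\tau^{c_i})$. At step $i$, lower the larger of the two entries of $c_i$ to $d_i$, and let $v_i\ge0$ be the spend that $c_i$ loses. Put $B_i=\sum_{j\le i}(\gamma v_j+K\epsilon)$.

Just before step $i$, the two current schedules have the same active sets on $[1,d_i]$. The total spend of $c_i$ under its longer entry, minus that under its shorter entry, is therefore exactly $v_i$. Let $g_i$ be the same difference for the original schedules. Each earlier step changed only one schedule, so~\eqref{eq:cut} gives $|g_i-v_i|\le B_{i-1}$.

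If the two entries are equal, then $v_i=0$. Otherwise $g_i\le\nu$. In both cases $v_i$ and $|g_i|$ are at most $\nu+B_{i-1}$. Hence $\nu+B_i\le(1+\gamma)(\nu+B_{i-1})+K\epsilon$, which gives $\nu+B_i\le(1+\gamma)^i(\nu+iK\epsilon)$.
\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Correctness and cost.} The set $A_m(\ell)$ is constant on a gap, because $\ell^c+1\in W$ for every $c$. If the two tests of the final replay pass, then $S_I(\ell)$ is the true spend on the gap. A phase that does not fail thus returns the exact state at $n^*$.

After $j$ sampled rounds, $w=\lceil H/q^j\rceil$, which is at most $q\le\lambda$ for $j=r-1$. So a phase has at most $r$ rounds, each of load at most $k\lambda$. The number of phases is at most
\[
\lceil K/k\rceil\le1+\frac{K\ln(1+3\gamma)}{\ln q}\le1+\frac{3rK\ln(1+\gamma)}{\ln N}.
\]

\emph{The invariant.} Now assume smoothness, regularity, and the event of Lemma~\ref{le:noise}. Residual instances inherit both assumptions. We show that
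\begin{equation}\label{eq:inv}
\ell^c<\bar T^c\le\ell^c+w\quad\text{for all }c
\end{equation}
holds throughout a phase. It holds initially. It implies that no gap contains an entry of $\bar T$, and that $A_m(\ell)=A_m(\bar T)$ on every gap. In particular the final replay does not fail.

Consider a sampled replay that starts from~\eqref{eq:inv}. Let $M_i$ be the margin after $i$ removals, and note that $h\Delta\le M_0/2$. Let $\pi$ be $\bar T$ with the entry of each removed campaign replaced by $\sigma^c$. We claim that whenever the replay is at position $n$ with $i<k$ removals:
\begin{enumerate}
\item[(i)] every $c\in A$ has $T^c>n$, and every removed $c$ has $\sigma^c<\bar T^c$;
\item[(ii)] $x-S_n(\pi)$ is the vector of partial sums in Lemma~\ref{le:noise};
\item[(iii)] the $j$th removed campaign $c$ has $s_H^c-s^c_{\sigma^c}\le2M_{j-1}$ and $T^c-\sigma^c\le2\kappa M_{j-1}/\Delta$.
\end{enumerate}
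These hold at the start. By (i), fewer than $k$ entries of $T$ are at most $n$, so $n<n^*$. By (iii), Lemma~\ref{le:cuts} applies to $\bar T$ with $v_j=2M_{j-1}$, and the recursion for $M_j$ gives $D_j\le M_j-M_0$. With (ii), we get
\begin{equation}\label{eq:err}
|x^c-s_n^c|\le M_i-M_0/2\le M_i-h\Delta\qquad(c\in A).
\end{equation}
We check that each kind of step preserves the claim.

\emph{Crossing a gap $(n,n']$.} Each $c\in A$ has $\bar T^c>n$, hence $\bar T^c>n'$. Each removed $c$ has $\ell^c\le\sigma^c\le n$. Thus $A_m(\ell)=A=A_m(\pi)$ on the gap, and (i) and (ii) persist.

\emph{Removing $c$.} We have $\sigma^c=n<\bar T^c$. If $x^c\ge b^c-M_i$, then~\eqref{eq:err} gives $b^c-s_n^c\le2M_i-\Delta$. Property (iii) follows from $s_H^c\le b^c+\Delta$ and from regularity. Otherwise $n'=H$, at most $h$ events remain, and (iii) is immediate. This argument also covers the $k$th removal.

\emph{Crossing a cell $(n,n']$.} Suppose that some $c$ left in $A$ after the removals has $T^c\le n'$. Then $\ell^c<n'$, and $\ell^c\le n$ because cells are cut at $\ell^c$. Either $n'=H$, or $s_n^c\ge b^c-h\Delta$ and then $x^c\ge b^c-M_i$ by~\eqref{eq:err}. In both cases $c$ would have been removed. So (i) holds at $n'$. Hence $n'<n^*$ and $A=A_m(\pi)$ on the cell, which gives (ii).

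\emph{The new windows.} Every position reached is below $n^*\le H$, so the $k$th removal does occur, say at position $n$. Put $w'=2\kappa M_{k-1}/\Delta$. The $k$ removed campaigns satisfy $\sigma^c<\bar T^c\le T^c\le\sigma^c+w'$. Therefore $n^*\le n+w'$, and every other campaign satisfies $n<\bar T^c\le n+w'$.

Finally, $(1+3\gamma)^{k-1}\le q$ gives $M_{k-1}\le q(M_0+k^2\epsilon)$, and $w>\lambda$ gives $h\le2w/\lambda$. By the choice of $\lambda$,
\[
w'\le8\kappa qw\sqrt{kL/\lambda}+2\kappa qk^2\epsilon/\Delta\le\frac w{2q}+\frac\lambda{2q}\le\frac wq .
\]
So~\eqref{eq:inv} holds for the next round.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:const}]
A positive probability bound forces $2e^{-2Nt^2/C^2}<1$, hence $t>C/(2\sqrt N)$. An error bound below $C$ then forces $(1+\gamma)^K<2\sqrt N\le N$.
\end{proof}

\subsection{Substitutable rules}
\begin{proof}[Proof of Theorem~\ref{th:sub}]
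There is one phase, with $H=N$ and $\bar T=T$. Assume~\eqref{eq:conc} and the event of Lemma~\ref{le:noise}. It suffices to show that a sampled replay preserves~\eqref{eq:inv}.

\emph{No removal is late.} Given (i) and (ii) above, we have $\pi\le T$, so substitutability yields $x^c\ge s_n^c-M_0/2$ for $c\in A$. This is the only half of~\eqref{eq:err} used to preserve (i) and (ii). Both therefore hold throughout, all campaigns are removed, and $\sigma^c<T^c$ for all $c$.

\emph{A comparison schedule.} Put $u=w/(2q)$, $\theta=u/N$ and $\rho^c=\lfloor(1-\theta)T^c\rfloor$. Since $w>\lambda$, we have $u\ge324\chi^2K^2\Lambda$, and $T^c-\rho^c\le u+1\le w/q$.

Sort the entries of $T$ as $t_1\le\dots\le t_K$, let $t_0=0$, and let $B_j$ be the set of campaigns of rank at least $j$. Fix $c$ and put $\Phi_j(n)=\sum_{m\le n}f^c(e_m,B_j)$. Then $S_N^c(T)=\sum_j[\Phi_j(t_j)-\Phi_j(t_{j-1})]$. The same formula gives $S_N^c(\rho)$ when each $t$ is replaced by $t'=\lfloor(1-\theta)t\rfloor$. So $S_N^c(\rho)-(1-\theta)S_N^c(T)$ is a signed sum of $2K$ terms of the form
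\[
\theta\,\Phi_j(t)-\big(\Phi_j(t)-\Phi_j(t')\big).
\]
We have $|\theta t-(t-t')|\le1$ and $t-t'\le2u$. By~\eqref{eq:conc}, each term has absolute value at most $\Delta(1+\theta\sqrt{N\Lambda}+\sqrt{2u\Lambda})\le4\Delta\sqrt{u\Lambda}$. Using $S_N^c(T)\le b^c+\Delta$ and $\theta b^c\ge\Delta u/\chi$, we obtain
\[
S_N^c(\rho)\le b^c-\frac{\Delta u}\chi+9K\Delta\sqrt{u\Lambda}\le b^c-\frac{\Delta u}{2\chi}\le b^c-2M_0 .
\]
The last step uses $2M_0\le8w\Delta\sqrt{KL/\lambda}\le w\Delta/(4q\chi)$.

\emph{No removal is too early.} Consider the first removal, if any, at a position $n<\rho^c$. Just before it, $\pi\ge\rho$, so substitutability gives $x^c\le S_n^c(\rho)+M_0/2<b^c-M_0$. This removal, and all later ones, must therefore occur at the cell that ends at $N$. For those, $T^c-\sigma^c\le h\le w/q$. All other removals have $\sigma^c\ge\rho^c\ge T^c-w/q$.
\end{proof}

\subsection{Arbitrary budgets}
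\begin{proof}[Proof of Theorem~\ref{th:trim}]
There are at most $\lceil K/k\rceil\le1+9\gamma K$ phases, each of $j^*+1$ rounds. Fix a phase and write $\bar u^c=\min(u^c,n^*)$. Let $V_0=C$ and $V_{j+1}=3E_j+\Delta$. Direct substitution gives $V_j/8+2k^2\epsilon\le E_j$. We claim that after $j$ updates,
\begin{equation}\label{eq:trim}
\bar u\ge\bar T\quad\text{and}\quad S^c_{(\bar T^c,n^*]}(u)\le V_j\ \text{ for all }c.
\end{equation}
This is clear for $j=0$. Suppose that it holds for $j$. At most $k-1$ entries of $\bar T$ are below $n^*$, and $(1+\gamma)^{k-1}\le e^{1/9}<9/8$. Lemma~\ref{le:cuts}, applied to $\bar u$, shows that every schedule $\pi$ with $\bar T\le\pi\le\bar u$ satisfies
\begin{equation}\label{eq:E}
|S_I^c(\pi)-S_I^c(u)|\le V_j/8+2k^2\epsilon\le E_j\quad\text{for intervals }I\subseteq[1,\pi^c].
\end{equation}

Let $u'$ be the updated schedule. Taking $\pi=\bar T$ gives $S_n^c(u)<b^c+E_j$ for $n<\bar T^c$, so $\bar u'\ge\bar T$. If $\bar T^c<n^*$, it also gives $S^c_{\bar T^c}(u)\ge b^c-E_j$. The update rule ensures $S^c_{u'^c}(u)\le b^c+E_j+\Delta$. So $c$ spends at most $2E_j+\Delta$ on $(\bar T^c,\bar u'^c]$ under $u$. By~\eqref{eq:E} with $\pi=\bar u'$, it spends at most $3E_j+\Delta$ there under $u'$. If $\bar T^c=n^*$ the interval is empty. This proves~\eqref{eq:trim}.

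At the end of the loop, $E_{j^*}\le5\omega$ and $V_{j^*}\le19\omega$. By~\eqref{eq:E}, each campaign that truly exhausts its budget by $n^*$ has $S^c_{T^c}(u)\ge b^c-E_{j^*}$. Hence the committed time $n$ is at most $n^*$. A campaign with $u^c<n$ has $T^c\le u^c$, so it is retired. The committed pieces therefore form a single schedule $\tau$, with $\hat s_N=S_N(\tau)$. Surviving campaigns keep positive budgets, and for every $c$,
\[
S_n^c(u)\le s^c_{\bar T^c}+E_{j^*}+V_{j^*}\le b^c+25\omega .
\]

Return to the original instance. We have $S_N^c(\tau)\le b^c+25\omega$ for all $c$, and $S_N^c(\tau)\ge b^c-5\omega$ if $\tau^c<N$. Likewise $S_N^c(T)\le b^c+\Delta$, and $S_N^c(T)\ge b^c$ if $T^c<N$. Lemma~\ref{le:stab} with $\nu=25\omega$ concludes.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $m$ be the largest power of two not exceeding $N^{1-\eta/2}$, and let $p=N^{-1+5\eta/8}$. Let $j=\lfloor(\eta/8)\log_2N\rfloor$, and let $J$ be the least multiple of $j$ that is at least $3\log_2N$. We build a random rule with $B=R+1\le K$ blocks of campaigns.

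\emph{Hiding one block per round.} Draw independent uniform secrets $y_1,\dots,y_B\in\{0,1\}^J$. For each $i$, declare each event \emph{$i$-marked} independently with probability $p$. Block $i$ contains $J$ \emph{input groups} of campaigns and $J$ \emph{key campaigns}. Write $\mathrm{key}_i(A)\in\{0,1\}^J$ for the activation pattern of its key campaigns, and let $\Gamma$ be a fixed bijection of $\{0,1\}^J$, specified below.

Block $i$ \emph{fires} at $(e,A)$ if $e$ is $i$-marked and either $i=1$ or $\mathrm{key}_{i-1}(A)=\Gamma(y_{i-1})$. When it fires, each active member of its $l$th input group spends a bonus $\zeta(1-y_{i,l})$. Apart from these bonuses, the instance is fixed and known.

Let $f_t$ be the rule in which the blocks after $t$ never fire. It depends only on the secrets and marks of blocks $1,\dots,t$. Consider the ideal run in which round $t$ is answered by $f_t$. A simultaneous query of round $t$ is independent of $y_t,\dots,y_B$. It therefore fires a block after $t$ with probability at most $B2^{-J}$. An adaptive query of round $t$ is independent of $y_{t+1},\dots,y_B$ and of the $(t+1)$-marks, so for it this probability is at most $p+B2^{-J}$. The real and ideal runs thus differ with probability at most
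\[
R\big(2N^2B2^{-J}+N^{1-\eta}p\big)\le2K^2/N+N^{-\eta/8}=o(1).
\]
The ideal output is independent of $y_B$.

In each construction below, block $i$ is assigned a fixed interval of $m$ events. With probability at least $1-Be^{-pm}=1-o(1)$, each of these intervals contains an event marked for its block. In that case, the final spend of an \emph{observer} campaign will lie in one of two fixed sets at distance at least $d$, according to the first bit of $\Gamma(y_B)$. The algorithm then errs by at least $d/2$ with probability at least $1/2-o(1)$. This holds for each order, and averaging gives a fixed rule with the stated error probability.

\emph{Construction for (b).} Block $i$ has $J$ campaigns, each serving as an input group and as a key campaign. They spend only bonuses and have budget $\zeta=\epsilon/N$. Take $\Gamma$ to be the identity, and assign $((i-1)m,im]$ to block $i$. By induction, $\mathrm{key}_i=y_i$ at all events after $im$.

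Add $\lceil K/2\rceil$ copies of the first campaign of block $B$. The observer has budget $2C$ and spends $\epsilon/N$ per active copy at each event. Its total is $\lceil K/2\rceil\epsilon$ if $y_{B,1}=1$, and at most half of that otherwise, since $Bm\le N/2$. So $d=K\epsilon/4$. All payments are at most $\Delta$. Removing one campaign changes any other payment by at most $\epsilon/N$, which gives smoothness. For small $c_\eta$ we have used at most $K$ campaigns, and we pad with campaigns that never spend.

\emph{Construction for (a): wires and gates.} Choose units with $\Delta=5$. A \emph{group} $v$ consists of $g=\lceil3/\gamma\rceil$ identical campaigns, and $a_v(A)$ is the fraction of them in $A$. Every active campaign spends $1$ per event, plus the extras described below. A \emph{clock} for time $t$ is a group with budget $t$ and no extras. A \emph{wire} $v$ is a group with a fixed slot $[t_v,t_v+m_v]$. Its \emph{value} is $x_v\in[0,m_v]$ if it caps out at $t_v+x_v$.

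Write $[x]_\theta^{\theta'}=\min((x-\theta)_+,\theta'-\theta)$. Take a wire $u$ and integers $0\le\theta\le\theta'\le m_u$. Let $a,a'$ be the active fractions of two new clocks, for times $t_u+\theta$ and $t_u+\theta'$. Summed over the true trajectory,
\[
(1-a)\,a'\,a_u\ \text{ gives }\ [x_u]_\theta^{\theta'},\qquad
(1-a)\,a'\,(1-a_u)\ \text{ gives }\ \theta'-\theta-[x_u]_\theta^{\theta'} .
\]
Let $x\in[0,m_v]$ be a signed sum of at most three terms $[x_u]_\theta^{\theta'}$, taken from wires whose slots end by $t_v$. Give the members of $v$ the first extra for each negative term and the second extra for each positive term. By time $t_v$ the extras are all paid, and they total $P_v-x$ for a fixed number $P_v\ge0$. With budget $t_v+P_v$, wire $v$ has value exactly $x$. We call this a \emph{gate}. It uses at most seven groups.

Each input group is a wire with budget $t_v+\zeta$, where $\zeta=\gamma/(2N)$, and its only extra is the bonus. Its bonuses total at most $1/2$. So if block $i$ has fired by time $t_v$, its $l$th input wire has value $y_{i,l}$.

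\emph{From inputs to keys.} Split the $J$ inputs of a block into chunks of $j$ bits. For each chunk, gates $(x,x')\mapsto2x+x'$ assemble the bits into an integer $z<2^j$, and $\log_2m$ doublings produce $mz$. Now suppose $x\in\{0,m,\dots,2P-m\}$, where $P/m$ is a power of two. Two gates compute
\[
[x]_{P-m}^{P}=m\,\mathbf 1\{x\ge P\},\qquad [x]_0^{P-m}-[x]_P^{2P-m}=\min(x,2P-m-x).
\]
These two values determine $x$, and the second lies in $\{0,m,\dots,P-m\}$. Iterating with $P=2^{j-1}m,\dots,m$ yields $j$ wires with values in $\{0,m\}$ that determine $z$; they form its Gray code. Over all chunks, this defines the bijection $\Gamma$.

Copy these $J$ wires to wires with a common slot $[t,t+m]$, and take one member of each as a key campaign. Then $\mathrm{key}_i=\Gamma(y_i)$ on $(t,t+m]$. We assign this interval to block $i+1$ and place its input wires afterwards. Block $1$ is assigned $(0,m]$ in the same way. All other wires receive consecutive slots of length $2^jm$. A block has $O_\eta(\log N)$ wires.

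\emph{The observer.} Double the first key wire of block $B$ repeatedly, with slots of lengths $2m,4m,\dots,m'$, where $N/16<m'\le N/8$. Call the last wire $v$. The observer has budget $2C$ and extra $a_v$. In all we use $O_\eta(B\log N/\gamma)$ campaigns, which is at most $K$ for small $c_\eta$. We pad with campaigns that have budget $2C$ and no extras. All slots end by $m+K2^jm+N/4<N$. The observer's final spend is $N+t_v+x_v$, where $x_v$ is $m'$ times the first bit of $\Gamma(y_B)$. So we may take $d=N/16=C/80$.

\emph{The assumptions.} Every active campaign pays between $1$ and $4$ per event. Removing one campaign changes the payment of another by at most $\max(3/g,\zeta)\le\gamma$, so the instance is $(\gamma,0)$-smooth. Payments of at least $1$ also give $T^c-1-n\le b^c-s_n^c$ for $n<T^c$, so it is $5$-regular.
\end{proof}

\end{document}
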